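# A Short Proof of Strict Truthfulness for Knowledge-Free Peer Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer who cannot check answers can still reward them by comparing them with one another. The Knowledge-Free Peer Prediction mechanism of Zhang and Chen does so without using the participants' prior. Their main theorem says that, with at least three agents, finite signal spaces and a common prior satisfying second-order stochastic relevance, the mechanism has a strict truthful Perfect Bayesian equilibrium. We give a shorter proof. Each score is paid to two neighboring agents, whom we treat as one forecaster. Truthful play earns the pair the best expected score that its pooled signals allow, so one inequality covers both of an agent's payments. One limit of Bayes' rule supplies the beliefs on and off the equilibrium path. The proof covers priors without full support and every strictly proper scoring rule. As in the original, second-round actions are compared by the score they can affect, a convention that matters only if scores can be $-\infty$.

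**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Peer Prediction, Proper Scoring Rules, Perfect Bayesian Equilibrium

## 1. INTRODUCTION

Product ratings, survey answers and crowdsourced labels usually have to be paid for before anyone can tell whether they are honest. Peer Prediction [5] solves this problem by turning each answer into a forecast of another answer, but the conversion uses the prior. The Bayesian Truth Serum [6] and its robust variants [8, 10] obtain forecasts from the agents instead, at the price of restrictions on the population, the signals or their correlation.

Zhang and Chen [12] removed most of these restrictions. Their mechanism passes each agent's report to a neighbor, who forecasts the remaining reports. For three or more agents with finite signal spaces and a common prior, they prove that second-order stochastic relevance yields a strict truthful equilibrium [12, Theorem 3].

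Their proof is elementary but proceeds by cases. It justifies beliefs separately on and off the equilibrium path, gives each of an agent's two scores its own argument, and distinguishes the two kinds of history again within those arguments. This suggests two questions:

- Can one construction give all of the beliefs?
- Can one argument handle both scores?

The answer to both is yes. The beliefs come from letting reports tremble. The scores are handled together because an agent's information score *is* her successor's prediction score. Each score therefore belongs to a pair, and no deviation by a member can improve on the pair's true posterior.

Section 2 fixes the model. Section 3 states the mechanism and proves the theorem, using no earlier result. Section 4 compares the proof with the original.

### 1.1 Other Related Work

The mechanism first appeared in Zhang's thesis [11]. The equilibrium that we verify is the one in [12], and the reliance on strict properness follows [5, 12].

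The closest later work is by Schoenebeck and Yu [9]. Their Source Differential Peer Prediction also pays a source according to the forecast that an expert makes after hearing her report. They use the logarithmic score and obtain a stronger guarantee, which compares truth-telling with other equilibria. Qiu, Carroll and Allen [7] adapt that design to language models. These results concern different mechanisms and do not give the theorem for arbitrary scoring rules.

Both of our devices are classical. Defining beliefs by vanishing trembles is due to Kreps and Wilson [3]. Viewing agents with a common payoff as one decision maker comes from team theory [4], and the principle that a decision maker cannot gain from garbled information goes back to Blackwell [1]. Our contribution is the shorter proof that they give here.

## 2. THE SETTING

There are $n\ge 3$ risk-neutral agents. Agent $i$ privately observes a signal $\theta_i$ in a finite set $\Theta_i$. The profile $\theta$ is drawn from a common prior $\Pr$, called the *information structure*. The model of [12] also includes an unobserved event, but only the distribution of the signals matters here.

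Every individual signal has positive probability, so that conditioning on it makes sense. Combinations of signals may have probability zero. The subscript $-(u,v)$ deletes the coordinates of agents $u$ and $v$.

A *regular scoring rule* on a finite outcome set assigns a score $R(p,o)\in\mathbb R\cup\{-\infty\}$ to a forecast $p$ and an outcome $o$, with $-\infty$ allowed only if $p(o)=0$ (see [2]). Write

$$S(p,q)=\sum_{o:\,q(o)>0}q(o)\,R(p,o)$$

for the expected score of $p$ when the outcome has distribution $q$. Regularity makes $S(q,q)$ finite.

**Definition 1.** *A regular scoring rule is* strictly proper *if $S(p,q)<S(q,q)$ whenever $p\neq q$.*

Strategies and beliefs form a *Perfect Bayesian equilibrium* if the beliefs obey Bayes' rule wherever it applies and each agent's strategy is optimal from each of her information sets. The equilibrium is *strict* if, at each information set, every continuation that starts with a different action is strictly worse. A randomized deviation earns an average of deterministic ones, so only the latter need checking.

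In the last round we compare an agent's actions by the score that they can affect, as the proof in [12] does. For real-valued rules this is the same as comparing total payoffs. Section 4.2 shows why the convention is needed when scores can be $-\infty$.

## 3. KNOWLEDGE-FREE PEER PREDICTION

### 3.1 The Mechanism

Fix any strictly proper scoring rule $R$. The mechanism draws a uniformly random cyclic order $\pi$ of the agents, independent of the signals and hidden during round 1. Let $h$ and $j$ denote the predecessor and successor of agent $i$.

1. Round 1: The agents simultaneously submit reports $x_i\in\Theta_i$.
2. Round 2: Agent $i$ learns $h$ and $x_h$, and submits a forecast $p^i$ of $x_{-(h,i)}$.

Agent $i$ is paid

$$\underbrace{R(p^j,x_{-(i,j)})}_{\text{information score}}+\underbrace{R(p^i,x_{-(h,i)})}_{\text{prediction score}}.$$

Equivalently, whenever $v$ follows $u$ in the order, *both* receive $R(p^v,x_{-(u,v)})$. An equilibrium is *truthful* if every agent reports $x_i=\theta_i$.

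**Definition 2** ([12]). *The information structure satisfies* second-order stochastic relevance *if, for every agent $i$ and distinct $a,a'\in\Theta_i$, there are an agent $j\ne i$ and $b\in\Theta_j$ such that $\Pr[\theta_j=b\mid\theta_i=a]>0$ and*

$$\Pr[\theta_{-(i,j)}\mid\theta_i=a,\theta_j=b]\ \neq\ 
\begin{cases}
\Pr[\theta_{-(i,j)}\mid\theta_i=a',\theta_j=b] & \text{if }\Pr[\theta_i=a',\theta_j=b]>0,\\
\Pr[\theta_{-(i,j)}\mid\theta_j=b] & \text{otherwise.}
\end{cases}$$

### 3.2 Strict Truthfulness

For distinct agents $u,v$, signals $a\in\Theta_u$ and $b\in\Theta_v$, and $\varepsilon>0$, give each profile $\theta$ the weight

$$\Pr[\theta]\cdot\mathbf 1\{\theta_v=b\}\cdot\big(\mathbf 1\{\theta_u=a\}+\varepsilon\big).\tag{1}$$

Normalize, let $\varepsilon\to0$, and call the resulting distribution of $\theta_{-(u,v)}$ the *pair's forecast* $q_{uv}(a,b)$. It equals $\Pr[\theta_{-(u,v)}\mid\theta_u=a,\theta_v=b]$ if that conditioning event has positive probability. Otherwise $\varepsilon$ cancels and it equals $\Pr[\theta_{-(u,v)}\mid\theta_v=b]$. The inequality in Definition 2 is therefore just

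$$q_{ij}(a,b)\neq q_{ij}(a',b).\tag{2}$$

The following statement contains Theorem 3 of [12].

**Theorem 1.** *For $n\ge3$ agents with finite signal spaces and a common prior, and for any strictly proper scoring rule, Knowledge-Free Peer Prediction has a truthful Perfect Bayesian equilibrium in which*

$$x_i=\theta_i,\qquad p^i=q_{hi}(x_h,\theta_i).$$

*This equilibrium is strict, in the sense of Section 2, if and only if the prior satisfies second-order stochastic relevance.*

PROOF. Let each agent independently report $x$ with probability proportional to $\mathbf 1\{x=\text{her signal}\}+\varepsilon$, and define all beliefs as the limits of the Bayesian posteriors as $\varepsilon\to0$. They are consistent by construction. An agent $v$ with signal $b$ who hears $a$ from $u$ weights $\theta$ by (1), whatever she reported herself, and in the limit the reports she has not seen are truthful. So she believes that $x_{-(u,v)}$ has distribution $q_{uv}(a,b)$. By strict properness, this forecast is her unique best action in round 2.

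Now fix agent $i$ and her signal, and let the others play as prescribed. Consider any *plan* for $i$, meaning a report $x_i$ together with a rule for choosing $p^i$. Let $(u,v)$ be either of her pairs, $(h,i)$ or $(i,j)$, and condition on $\pi,\theta_u,\theta_v$. This fixes the forecast $p^v$, since no other signal reaches the pair. The outcome $x_{-(u,v)}$ omits $i$'s report, so it equals $\theta_{-(u,v)}$ and has distribution $q=q_{uv}(\theta_u,\theta_v)$. Hence

$$\mathbb E\big[R(p^v,x_{-(u,v)})\mid\pi,\theta_u,\theta_v\big]=S(p^v,q)\le S(q,q),\tag{3}$$

with equality exactly when $p^v=q$. The bound is finite and does not depend on the plan. The prescribed plan always attains it for both pairs, so that plan is optimal and we have an equilibrium.

Any other plan is optimal exactly when it too attains both bounds with probability one. The prescribed forecasting rule attains the bound for $(h,i)$ regardless of $x_i$. So a lie $a'$ by an agent with signal $a$ belongs to an optimal plan exactly when $q_{ij}(a',\theta_j)=q_{ij}(a,\theta_j)$ with probability one given $\theta_i=a$. The successor $j$ is uniform among the other agents and independent of the signals. By (2), second-order stochastic relevance thus says precisely that no such lie exists. □

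## 4. DISCUSSION

### 4.1 Comparing the Proof to the Original

Both proofs rest on strict properness. The saving lies in how much has to be verified.

The original states two kinds of belief and then justifies each, introducing an auxiliary strategy profile for reports that the receiver considers impossible. Here the beliefs are defined by one limit, which needs no further justification. The two kinds of report are distinguished once, when we evaluate that limit, and never in the equilibrium argument. For an impossible report, $\varepsilon$ cancels in (1), so our belief is also an exact posterior when the predecessor alone trembles. This is the form of consistency asked for in [12].

The original also treats the information score and the prediction score as different incentive problems. Inequality (3) shows that they are the same problem, seen from the two ends of a pair. Its equality case gives strictness and the converse together.

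Because (3) compares whole plans, it also covers the simultaneous variant described at the end of [12, Section 4]. In that variant an agent submits in advance a forecast for each report she might receive, so an action is exactly a plan. Under second-order stochastic relevance, every best response to the prescribed strategies therefore reports the true signal. This is the quasi-strict truthfulness that [12] states without proof.

### 4.2 Infinite Scores

On the equilibrium path, expected scores are finite and the convention of Section 2 changes nothing. Off the path, no proof can do without it.

Take three agents, the logarithmic rule, and the uniform prior on $\{000,100,010,001\}$. This prior satisfies Definition 2: given $\theta_j=0$, the third signal is a fair coin if $\theta_i=0$ and is surely $0$ if $\theta_i=1$. Suppose that agent $i$ has signal $1$, reports it, and then hears $x_h=1$. She knows that $\theta_j=0$, and that in any truthful equilibrium her successor forecasts $x_h=0$ with certainty. Her information score is therefore $-\infty$, and all her forecasts give the same total payoff. Strictness at this history can only refer to the prediction score.

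### 4.3 Future Directions

Theorem 1 concerns one equilibrium and does not exclude untruthful ones. Its converse is also specific to that equilibrium, since other off-path beliefs lead to other forecasts. It would be natural to use (3) to describe the priors for which some choice of beliefs makes truthful reporting strict.
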